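# Universality and undecidability in the optimal control of integral equations with rational kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quadratic control problems on an interval, with one unconstrained scalar control and a double-integral cost. All data are rational functions with rational coefficients and no poles on the domain. For singular problems (no term in $u^2$) we determine exactly what can occur. In polynomial families of homogeneous problems, the parameter sets on which the zero control is optimal are precisely the effectively closed sets. The finite optimal values are precisely the nonpositive upper semicomputable numbers. A singular problem can also have a unique optimal control that is continuous but not computable. Under the strengthened Legendre condition, optimality is still undecidable. So is the unique solvability of a scalar Fredholm equation of the second kind with a rational kernel.

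## 1. Control problems with rational kernels.

The second-order theory of controlled integral equations ends in a question about the sign of one quadratic form. Belbas [B] computes the second variation for double Fredholm and double Volterra systems. The state is then eliminated, on the assumption that a linear equation of the type

$$\varphi(x)=f(x)+\int_0^1 N(x,z)\varphi(z)\,dz \tag{1.1}$$

is uniquely solvable. What remains is a single integral plus a double integral, quadratic in the control. In [B, Section 5] its positivity is tested by a pointwise matrix inequality, which is only sufficient. We ask what an exact criterion could look like when the data are given by explicit formulas.

Call a function on $[0,1]$ or $[0,1]^2$ *rational* if it is a quotient of two polynomials with rational coefficients, whose denominator has no zero on that closed set. Such a function is real analytic and is specified by finitely many integers. Our basic problem is to minimize

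$$J(u)=R\int_0^1u(x)^2dx+\int_0^1\!\!\int_0^1K(x,z)u(x)u(z)\,dx\,dz-2\int_0^1b(x)u(x)\,dx \tag{1.2}$$

over all real $u\in L^2(0,1)$. Here $K$ is symmetric and rational, $b$ is rational, and $R\ge0$ is a constant. The problem is *singular* if $R=0$. It is *regular* if $R>0$, which is the strengthened Legendre condition.

We write $\langle Ku,u\rangle$ for the double integral, and call $K$ *positive definite* if $\langle Ku,u\rangle>0$ for all $u\neq0$. When $b=0$, the control $u=0$ is stationary and its second variation is $2J$. Local optimality of $u=0$, global optimality, and nonnegativity of $J$ are then the same property.

If $K$ and $b$ are polynomials, the problem reduces to finite-dimensional linear algebra. We show that allowing a denominator changes this completely. Three standard notions are needed.

- A set $S\subset\mathbb R^d$ is *effectively closed* if some algorithm lists open balls, with rational centers and radii, whose union is the complement of $S$.
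- A real number is *upper semicomputable* if it is the limit of a nonincreasing computable sequence of rationals.
- A function $u\in L^2$ is *computable* if some algorithm produces, for each $k$, a polynomial with rational coefficients within $2^{-k}$ of $u$ in $L^2$.

Our results are the following.

1. Let $R=0$ and $b=0$, and let $K$ depend polynomially on $a\in\mathbb R^d$. The possible sets $\{a: u=0\text{ is optimal}\}$ are exactly the effectively closed sets. With affine dependence, the possible compact sets are exactly the compact, convex, effectively closed ones (Theorem 4.2).
2. For $R=0$, the finite optimal values are exactly the nonpositive upper semicomputable numbers (Theorem 5.2). There is a problem with $R=0$ whose unique optimal control is continuous and not computable (Theorem 5.3).
3. No algorithm decides the unique solvability of (1.1) for rational $N$. No algorithm decides either the necessary or the sufficient second-order condition for regular linear-quadratic problems with a rational state equation and a rational cost (Theorem 6.1).
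4. There is one rational kernel for which the set of $k$ such that $\pi4^{-k}$ is an eigenvalue is not recursive (Theorem 6.2).

The kernels we construct have very large degrees, and we claim nothing about kernels of small degree.

Second-order conditions for constrained Volterra problems are given in [BVD], and linear-quadratic Volterra problems are treated in [HLY]. Undecidability in control and in other fields is surveyed in [BT, P]. Noncomputable solutions of linear problems are known from [PR], where the data are computable functions defined by programs. Hilbert's tenth problem gives undecidability results for power series in many variables [DL]. We know of no earlier result of the above kinds for rational kernels on an interval.

Several ingredients are borrowed. The coding of machines by maps that are affine on residue classes is due to Minsky [M] and Conway [C]. Berg and Meinardus [BM] translated the $3n+1$ problem into functional equations for power series. Enforcing the steps of a computation by a sum of squares is the idea of Feynman and Kitaev [KSV], which also underlies [CPW]. What we add is that such sums of squares have rational kernels, together with constructions that realize prescribed sets and values exactly.

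<u>Example 1.1.</u> The Mandelbrot set is effectively closed. By Theorem 4.2 there are four rational kernels such that $u=0$ is optimal for $K_0+a_1K_1+a_2K_2+|a|^2K_3$, with $R=0$ and $b=0$, exactly when $a_1+ia_2$ lies in the Mandelbrot set. The set of indices of nonhalting programs is likewise the optimality set of a fixed family $K_0+aK_1+a^2K_2$. ///

<u>Example 1.2.</u> Chaitin's number $\Omega\in(0,1)$ is not computable, but $-\Omega$ is upper semicomputable [Ch]. Hence some rational pencil $K_0+aK_1$ is nonnegative exactly for $\Omega\le a\le1$. Also, some strictly convex singular problem (1.2) has optimal value $-\Omega$. No algorithm approximates that value to arbitrary guaranteed accuracy. ///

## 2. Arithmetic matrices.

In this section we describe a class of infinite matrices that correspond to rational kernels. Indices run over the positive integers. We write $\delta_n$ for the $n$-th unit sequence and $|\cdot|$ for the norm of $\ell^2$. A set of indices is *periodic* if it is a finite union of residue classes.

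For $0\le x\le1$ put

$$\omega=1-x+ix,\qquad \Delta=|\omega|^2\ge\tfrac12,\qquad \alpha=\arg\omega,\qquad \zeta=\omega/\bar\omega=e^{2i\alpha}.$$

The angle $\alpha$ increases from $0$ to $\pi/2$, and $d\alpha=dx/\Delta$. Therefore the rational functions

$$e_n=\operatorname{Im}(\zeta^n/\omega)=\Delta^{-1/2}\sin(2n-1)\alpha,\qquad n\ge1,$$

form a uniformly bounded complete orthogonal system in $L^2(0,1)$, with $\|e_n\|^2=\pi/4$. With $\hat u_n=\int_0^1ue_n\,dx$ we have

$$u=\frac4\pi\sum_n\hat u_ne_n,\qquad |\hat u|^2=\frac\pi4\|u\|^2. \tag{2.1}$$

An *elementary matrix* has the entries $c\rho^j$ at the positions

$$(\mu j+\nu,\ \mu'j+\nu'),\qquad j=0,1,2,\dots,$$

and zeros elsewhere. Here $\mu,\nu,\mu',\nu'$ are positive integers, and $c$ and $\rho\ge0$ are rational. We call $\rho$ the *ratio*. We set $0^0=1$, so that a matrix with a single rational entry is elementary.

A finite sum of elementary matrices is *arithmetic*. It is *decaying* if all the ratios can be taken smaller than 1. Periodic rational diagonal matrices are arithmetic, and so is $D_r=\operatorname{diag}(r^n)$ for rational $r>0$. Every row and every column of an arithmetic matrix has finitely many nonzero entries.

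<u>Lemma 2.1.</u> The arithmetic matrices are closed under sums, products and transposition, and so are the decaying ones. If $A$ and $B$ are arithmetic, then $AD_rB$ and $D_rAD_r$ are decaying for all sufficiently small rational $r>0$.

<u>Proof</u>: Only products need an argument. To multiply two elementary matrices, with ratios $\rho_1$ and $\rho_2$, we match the column index of the first with the row index of the second:

$$\mu_1'j_1+\nu_1'=\mu_2j_2+\nu_2 .$$

If there are nonnegative solutions, they form a progression $(j_1^0+\sigma_1t,\ j_2^0+\sigma_2t)$, $t\ge0$. The integers $\sigma_1,\sigma_2\ge1$ depend only on the positions. So the product is zero, or is elementary with ratio $\rho_1^{\sigma_1}\rho_2^{\sigma_2}$. In particular, a product of elementary matrices containing a factor $D_r$ has a ratio equal to a constant times a positive power of $r$. ///

<u>Lemma 2.2.</u> If $A$ is decaying, then

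$$K_A(x,z)=\sum_{m,n}A_{mn}e_m(x)e_n(z)$$

is rational, and $\langle K_Au,u\rangle=\langle A\hat u,\hat u\rangle$ for all $u\in L^2$. If $H$ is periodic and $\rho\in(0,1)$ is rational, then $\sum_{n\in H}\rho^ne_n$ is rational. Both rationality statements remain true with $s_n=\operatorname{Im}\zeta^{2n}$ in place of $e_n$. All these functions can be computed from the data.

<u>Proof</u>: The series converge absolutely and uniformly, which gives the identity. For rationality we may take $A$ elementary. Write each imaginary part as a difference of conjugates. The series then splits into four geometric series, with denominators

$$1-\rho\,\zeta(x)^{\pm\mu}\zeta(z)^{\pm\mu'} .$$

These do not vanish, since $|\zeta|=1$ and $\rho<1$. Hence $K_A=F/G$ with $F,G\in\mathbb Q(i)[x,z]$ and $G\ne0$ on the square. Since $K_A$ is real, it equals $\operatorname{Re}(F\bar G)/(G\bar G)$, which has rational coefficients. The other series are summed in the same way. ///

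<u>Example 2.1.</u> By Lemma 2.2, the form

$$\hat u_1^2+\sum_{j\ge1}8^{-j}\Big[(2^j\hat u_{2j}-\hat u_j)^2+(\hat u_{2j+1}-2^{j+1}\hat u_{3j+2})^2\Big]$$

has a rational kernel. With $f_n=2^n\hat u_n$, the form vanishes exactly when $f_1=0$, $f_{2j}=f_j$ and $f_{2j+1}=f_{3j+2}$ for all $j\ge1$. If every $3n+1$ orbit reaches 1, this forces $f=0$. Otherwise we can take for $f$ the indicator of the integers whose orbits miss 1. So this kernel is positive definite if and only if the $3n+1$ conjecture is true; compare [BM]. ///

## 3. Counter machines and their matrices.

A *counter machine* has states $1,\dots,L$ and counters $c_1,\dots,c_l$ with nonnegative integer values. The state and the set of counters that are zero select at most one instruction. An instruction specifies a new state $q'$ and adds a fixed integer $\theta_i\ge-1$ to each $c_i$, with $\theta_i\ge0$ if $c_i=0$. The machine stops when no instruction applies.

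We use Minsky's theorem [M] in the following form. Every partial computable function of one nonnegative integer, with one or several nonnegative integer outputs, is computed by such a machine. The machine starts in state 1, with the argument in $c_1$ and the other counters zero. It stops exactly when the function is defined, in a designated final state and with the outputs in designated counters. We may require that the argument be retained, that the remaining counters end at zero, and that state 1 never be re-entered. The halting problem for counter machines is undecidable.

Let $p_1,\dots,p_l$ be the first $l$ primes and let $P$ be their product. Every positive integer has a unique representation

$$n=L(m-1)+q,\qquad 1\le q\le L,\qquad m=m_0\prod_ip_i^{c_i},\qquad \gcd(m_0,P)=1 .$$

Thus $n$ records a state, the values of the counters, and a *cofactor* $m_0$. The sum of the counters is at most $n$. If an instruction applies, we define

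$$T(n)=L(m'-1)+q',\qquad m'=(P+1)\,m\prod_ip_i^{\theta_i}.$$

This executes the instruction and multiplies the cofactor by $P+1$. Since $m'>m$, we have

$$T(n)>n. \tag{3.1}$$

The *run* from $n$ is the finite or infinite sequence $n,T(n),T^2(n),\dots$. We write $H$ for the set where $T$ is undefined. A run is finite exactly when it meets $H$.

The instruction at $n$ depends only on $n$ modulo $LP$, so $H$ is periodic. On a residue class outside $H$,

$$T(LPj+\nu)=\mu j+T(\nu),\qquad \mu=L(P+1)\prod_ip_i^{1+\theta_i},$$

and $\mu$ is a positive integer.

Attach a rational weight to each instruction, and let $w(n)$ be the weight of the instruction at $n$. Unless stated otherwise, all weights are 1. Define a matrix $V$ by

$$V\delta_n=w(n)\,\delta_{T(n)}\quad(n\notin H),\qquad V\delta_n=0\quad(n\in H).$$

Then $V$ is arithmetic with all ratios equal to 1. It is bounded on $\ell^2$, and $VD_r$ is decaying for $r<1$. By (3.1), $V$ is strictly lower triangular. Consequently $I-V$ is injective on the space of all sequences, and $I-V^T$ is a bijection of the space of finitely supported sequences.

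## 4. Singular problems: the sets of optimality.

We first put an arbitrary computable list of linear inequalities into a single pencil of kernels. The difficulty is that an arithmetic matrix acts on all configurations of a machine, including those that no correct computation reaches. These must not impose false inequalities. We control them by bounding the length of every run in terms of its first index.

<u>Proposition 4.1.</u> Let $\ell^0,\ell^1,\dots$ be a computable sequence in $\mathbb Z^M$. There are symmetric rational kernels $K_0,\dots,K_M$ such that $K(t)=K_0+\sum_it_iK_i$ has the following properties, for $t\in\mathbb R^M$.

(i) If $\max_i|t_i|\le1$ and $\ell^k\cdot t\ge1$ for all $k$, then $K(t)$ is positive definite.

(ii) If $\ell^k\cdot t<-1$ for some $k$, then $\langle K(t)u,u\rangle<0$ for some real analytic $u$.

<u>Proof</u>: *The machine.* Take a machine that retains its input $k$, computes the positive and negative parts of each $\ell^k_i$ in output counters $B_i^+$ and $B_i^-$, and ends in a state $q_*\neq1$. We make two changes.

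First, add a *fuel* counter. Each of the existing instructions now applies only if the fuel is positive, and lowers it by one. Second, in state $q_*$ let the machine lower the first nonzero output counter by one and remain in $q_*$, using no fuel. It stops when all output counters are zero.

Consider the run from an arbitrary index $n$. It makes at most $n$ steps outside $q_*$, and each of them raises the sum of the counters by a bounded amount. Each step in $q_*$ lowers that sum. So there is an integer $C$ such that

$$\text{the run from } n \text{ has at most } Cn \text{ terms, for every } n. \tag{4.1}$$

Put $v_i(n)=\pm1$ if the state at $n$ is $q_*$ and the instruction lowers $B_i^\pm$. Put $v_i(n)=0$ otherwise. The functions $v_i$ are periodic and have disjoint supports. Write $v_t=\sum_it_iv_i$.

Let $\Lambda$ be the periodic set of indices with state 1 and with all counters zero, except possibly the input and the fuel. Call $s\in\Lambda$ *successful* if its run reaches $q_*$. For a successful $s$ with input $k$,

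$$\sum_{n\text{ in the run from }s}v_t(n)=\ell^k\cdot t. \tag{4.2}$$

On the run from an unsuccessful $s\in\Lambda$, the function $v_t$ vanishes.

The run from a successful $s$ meets no run from another $s'\in\Lambda$. Indeed, two runs that meet have the same last term. So $s'$ is also successful and has the same input. The two runs then execute the same sequence of instructions, so their initial fuel and cofactor agree, and $s'=s$.

*The form.* For finitely supported $f$, put $g=(I-V)f$ and

$$Q_t(f)=\sum_ng_n^2+2C^2\sum_{n\notin\Lambda}4^ng_n^2+\sum_nv_t(n)f_n^2 . \tag{4.3}$$

Let $\chi^n$ be the indicator of the run from $n$. Then $(I-V)\chi^n=\delta_n$.

Under the hypothesis of (ii), choose $s\in\Lambda$ with input $k$ and enough fuel to be successful. By (4.2),

$$Q_t(\chi^s)=1+\ell^k\cdot t<0. \tag{4.4}$$

Now assume the hypotheses of (i), so that $|v_t|\le1$. Since $I-V$ is injective, every finitely supported $f$ has the decomposition

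$$f=\xi+\eta,\qquad \xi=\sum_{s\in\Lambda}g_s\chi^s,\qquad \eta=\sum_{n\notin\Lambda}g_n\chi^n .$$

Let $\tau$ be the maximum of $|g_s|$ over successful $s$. By the disjointness just proved, $|\xi|\le\tau$ on the support of $v_t$. By the same disjointness and (4.2), $\sum_n v_t(n)\xi_n^2\ge\tau^2$. Hence

$$\sum_nv_t(n)f_n^2\ \ge\ \tau^2-2\tau\|\eta\|_{\ell^1}-\|\eta\|_{\ell^1}^2\ \ge\ -2\|\eta\|_{\ell^1}^2 .$$

From (4.1), the Cauchy–Schwarz inequality, and $\sum_n n^24^{-n}=20/27$, we get

$$\|\eta\|_{\ell^1}^2\le\Big(C\sum_{n\notin\Lambda}n|g_n|\Big)^2\le C^2\sum_{n\notin\Lambda}4^ng_n^2 .$$

Substituting into (4.3) gives

$$Q_t(f)\ge\sum_ng_n^2. \tag{4.5}$$

*The kernels.* By Lemma 2.1, $Q_t(f)=\langle(A_0+\sum_it_iA_i)f,f\rangle$ with symmetric arithmetic matrices $A_i$. Choose $r$ so that every $D_rA_iD_r$ is decaying, and let $K_i$ be the kernel of that matrix. If $\hat u$ is finitely supported, then

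$$\langle K(t)u,u\rangle=Q_t(D_r\hat u).$$

Every finitely supported $f$ equals $D_r\hat u$ for a finite combination $u$ of the $e_n$. So (4.4) proves (ii).

In case (i), inequality (4.5) gives

$$\langle K(t)u,u\rangle\ge\big((I-V)D_r\hat u\big)_n^2\qquad\text{for each }n .$$

Both sides are continuous in $u$, so this holds on all of $L^2$. If the left side is zero, then $(I-V)D_r\hat u=0$, and therefore $u=0$. ///

A *polynomial family* is a polynomial $K_a$ in $a\in\mathbb R^d$ whose coefficients are symmetric rational kernels. Its *optimality set* consists of those $a$ for which $u=0$ minimizes $\langle K_au,u\rangle$. To identify these sets we use Tarski's theorem [T]: the truth of a first-order statement about real polynomial inequalities with rational coefficients is decidable, and the sets defined by such formulas are semialgebraic.

<u>Theorem 4.2.</u> (a) A set $S\subset\mathbb R^d$ is the optimality set of a polynomial family if and only if it is effectively closed. The family can be taken of the form

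$$K_a=K_0+a_1K_1+\dots+a_dK_d+|a|^2K_{d+1}.$$

(b) A compact set $S\subset\mathbb R^d$ is the optimality set of an affine family if and only if it is convex and effectively closed.

In both cases one can arrange that $K_a$ is positive definite for every $a\in S$.

<u>Proof</u>: *Necessity.* A point $a$ lies outside the optimality set exactly when $\langle K_au,u\rangle<0$ for some polynomial $u$ with rational coefficients. For each such $u$, this expression is a polynomial in $a$ whose coefficients can be computed to any accuracy. We can therefore list the rational balls on whose closure one of these polynomials is negative. Their union is the complement of the optimality set. For an affine family, the set is an intersection of half-spaces, so it is convex.

*Sufficiency in (a).* Put

$$t(a)=\frac{(1,a_1,\dots,a_d,|a|^2)}{1+|a|^2}.$$

Its components have modulus at most 1. Consider the vectors $\ell\in\mathbb Z^{d+2}$ for which $\{a:\ell\cdot t(a)<1\}$ is empty or lies in one of the listed balls of the complement of $S$. By Tarski's theorem they can be enumerated. They include $(1,0,\dots,0,1)$, so they form a computable sequence $\ell^k$. On $S$ we have $\ell^k\cdot t(a)\ge1$ for all $k$.

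Let $a^0\notin S$. Then $a^0$ lies in a listed ball, with center $c$ and radius $\rho$. Choose a rational $\rho'$ with $|a^0-c|<\rho'<\rho$. The function

$$\frac{|a-c|^2-\rho'^2}{1+|a|^2}$$

is negative at $a^0$. It has a positive lower bound outside the ball, since it tends to 1 at infinity. A suitable integer multiple of it is therefore one of the functions $\ell^k\cdot t(a)$, and is less than $-1$ at $a^0$. By Proposition 4.1, the family $K_a=(1+|a|^2)K(t(a))$ has the required properties.

*Sufficiency in (b).* Choose an integer $\Gamma\ge1$ with $S\subset[-\Gamma,\Gamma]^d$, and put $t(a)=(1,a)/\Gamma$. An integer vector $\ell$ satisfies $\ell\cdot t>1$ on $S$ exactly when the compact set

$$\{a\in[-\Gamma,\Gamma]^d:\ \ell\cdot t(a)\le1\}$$

is covered by finitely many listed balls. So these vectors again form a computable sequence.

If $a^0\notin S$, some affine function is positive on $S$ and negative at $a^0$. By compactness its coefficients can be made rational. A suitable integer multiple belongs to our sequence and is less than $-1$ at $a^0$. We take $K_a=K(t(a))$. ///

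<u>Remark 4.1.</u> Suppose a criterion consists of polynomial inequalities among the values of the kernel and of finitely many derivatives, imposed at all tuples of points of a fixed length. The two-point test of [B, Section 5] is of this kind. In a polynomial family such a criterion defines a semialgebraic set, so it cannot be both necessary and sufficient. More generally, Theorem 4.2 shows that optimality sets of singular problems obey no restriction beyond effective closedness.

## 5. Singular problems: optimal values and optimal controls.

We now use weights. The product of the weights along a run will shrink while the machine computes, and then grow back to a prescribed size. In this way the unknown duration of the computation drops out of the relevant sums.

<u>Lemma 5.1.</u> Let $h_1,h_2,\dots$ be a computable sequence of nonnegative integers, and put $h_0=0$. There is a machine with weights in $\{\frac12,1,2\}$ whose run $1=n_0<n_1<\cdots$ is infinite and has the following property. The numbers

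$$W_0=1,\qquad W_j=w(n_0)\cdots w(n_{j-1})$$

pass through consecutive cycles $i=1,2,\dots$. In cycle $i$ they start at $2^{-h_{i-1}}$, are halved finitely many times, stay unchanged for one step, and are then doubled until they equal $2^{-h_i}$.

<u>Proof</u>: We use counters $X,Y,Z,O$ and work counters, all initially zero. Every instruction will preserve the relation $W_j=2^{-(X+Y)}$. A cycle has four stages.

1. Raise $Z$ by one and compute $h_Z$ in $O$, leaving the work counters at zero. Every instruction of this stage has weight $\frac12$ and also raises $X$ by one.
2. While $Y>0$, lower $Y$ by one and raise $X$ by two, with weight $\frac12$. The instruction that leaves this loop has weight $\frac12$ and raises $X$ by one.
3. While $O>0$, lower $O$ by one and raise $Y$ by one, with weight $\frac12$. The instruction that leaves this loop has weight 1 and changes no counter. Now $Y=h_Z$.
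4. While $X>0$, lower $X$ by one, with weight 2. When $X=0$, execute the first instruction of stage 1.

At the end of stage 4 the product is $2^{-h_Z}$. ///

This machine allows us to determine all optimal values.

<u>Theorem 5.2.</u> A real number $J_*$ is the infimum of a problem (1.2) with $R=0$ and rational $K,b$ if and only if $J_*\le0$ and $J_*$ is upper semicomputable. The kernel can be taken positive definite.

<u>Proof</u>: The infimum is at most $J(0)=0$. It equals the infimum over polynomials with rational coefficients, on each of which $J$ can be computed to any accuracy. This proves necessity.

Conversely, let $J_*<0$ be upper semicomputable. Choose a rational $\varepsilon$ with $0<\varepsilon<-J_*$, and define $\beta>0$ by

$$J_*=-\varepsilon(1+2\beta).$$

Then $\beta$ is the limit of a strictly increasing computable sequence of dyadic rationals starting at 0. Each increment is a positive integer multiple of some $4^{-h}$. Hence $\beta=\sum_{i\ge1}4^{-h_i}$ for a computable sequence $h_i$, to which we apply Lemma 5.1.

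Define a positive periodic function $\kappa$ by

$$1/\kappa(n)=\tfrac34,\ 2,\ 3\qquad\text{according as}\qquad w(n)=\tfrac12,\ 1,\ 2,$$

and by $\kappa=1$ on $H$. For finitely supported $f$, put $g=(I-V^T)f$ and

$$F(f)=\sum_n\kappa(n)g_n^2-2f_1 .$$

Here $g$ ranges over all finitely supported sequences. Iterating $f_n=g_n+w(n)f_{T(n)}$ gives $f_1=\sum_jW_jg_{n_j}$. Completing the squares, we obtain

$$\inf F=-\sum_jW_j^2/\kappa(n_j).$$

A halving step contributes $W_j^2-W_{j+1}^2$ to this sum. A doubling step contributes $W_{j+1}^2-W_j^2$. The step between the two phases contributes $2W_j^2$. So cycle $i$ contributes exactly $4^{-h_{i-1}}+4^{-h_i}$, whatever its length, and $\inf F=-(1+2\beta)$.

Choose $r<\frac12$ so that $\varepsilon D_r(I-V)\operatorname{diag}(\kappa)(I-V^T)D_r$ is decaying. Let $K$ be its kernel, and let $b=\varepsilon re_1$. Then $J(u)=\varepsilon F(D_r\hat u)$ whenever $\hat u$ is finitely supported. By density, $\inf J=J_*$.

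To see that $K$ is positive definite, suppose that $\langle Ku,u\rangle=0$ and put $f=D_r\hat u$. The inequality $\langle Ku,u\rangle\ge\varepsilon\kappa(n)g_n^2$ extends to $L^2$ by continuity, so $f=V^Tf$. If the run from $n$ is finite, this gives $f_n=0$. If it is infinite, (3.1) gives

$$|f_n|\le2^jr^{n+j}|\hat u|\to0\qquad(j\to\infty).$$

Thus $u=0$. Finally, the value $J_*=0$ is obtained from any such kernel with $b=0$. ///

A noncomputable value is never attained. If a minimizer exists, we can restrict $J$ to a ball containing it and approximate $K$ and $b$ by polynomials, which computes the value. In that case, however, the minimizer itself may be out of reach.

<u>Theorem 5.3.</u> There is a problem (1.2), with $R=0$, $K$ rational and positive definite, and $b$ rational, that has exactly one optimal control $u^*$. This control is continuous on $[0,1]$ and is not computable in $L^2$.

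<u>Proof</u>: Let $h_1,h_2,\dots$ list, without repetition, a recursively enumerable set $E$ that is not recursive. Apply Lemma 5.1. Choose $r<1$ so that $(I-V)^TD_r(I-V)$ is decaying. Let $K$ be its kernel, and let $b=re_1$. The first row of $V$ is zero, so

$$J(u)+r=\sum_nr^n\big((I-V)\hat u-\delta_1\big)_n^2 .$$

Since $I-V$ is injective, $K$ is positive definite. The right side vanishes exactly when $\hat u=\sum_jW_j\delta_{n_j}$.

Summing cycle by cycle, we have

$$\sum_jW_j\le\sum_{i\ge1}\big(2\cdot2^{-h_{i-1}}+2^{-h_i}\big)<\infty .$$

Hence $u^*=\frac4\pi\sum_jW_je_{n_j}$ is continuous and is the only minimizer.

Suppose that $u^*$ were computable. By (2.1), $\sum_jW_j^2$ would be a computable number. The sequence $W_j$ is computable, so for any $k$ we could find $j_0$ with $\sum_{j\ge j_0}W_j^2<4^{-k}$. No cycle ending at or after step $j_0$ can have $h_i=k$. Inspecting the earlier cycles would decide whether $k\in E$, a contradiction. ///

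<u>Remark 5.1.</u> The same $u^*$ is the unique $L^2$ solution of the first-kind equation $\int_0^1K(x,z)u(z)\,dz=b(x)$, whose data are rational.

## 6. Regular problems and the Fredholm alternative.

We turn to the strengthened Legendre condition. For rational $N(x,z)$ and $\gamma(x)$, consider the system and the two costs

$$\varphi(x)=\int_0^1N(x,z)u(z)\,dz,$$

$$J_\pm(u)=\int_0^1(u-\varphi)^2dx\ \pm\int_0^1\!\!\int_0^1\gamma(x)\gamma(z)u(x)u(z)\,dx\,dz. \tag{6.1}$$

These are problems of the form [B, (5.1)–(5.2)], with coefficient 1 in front of $u^2$. Their lowest spectral values can be approximated to any accuracy. The exact sign, which is what the second-order conditions require, cannot be determined.

<u>Theorem 6.1.</u> None of the following questions, for rational $N$ and $\gamma$ given as input, is decidable by an algorithm.

(a) Is (1.1) uniquely solvable for every $f\in L^2$?

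(b) Is $J_-$ nonnegative, that is, is $u=0$ optimal?

(c) Is $J_+$ positive for every $u\ne0$?

<u>Proof</u>: Given a machine and an index $n_0$, we construct data for which each answer tells whether the run $n_0,n_1,\dots$ is finite.

To keep $\pi$ out of the data, we use the functions $s_n=\sin4n\alpha$ of Lemma 2.2. The reflection $x\mapsto1-x$ preserves $\Delta$ and changes the sign of $s_n$. Hence

$$\int_0^1s_n\,dx=\int_0^1\frac{s_n}\Delta\,dx=0,\qquad \int_0^1\frac{s_ms_n}\Delta\,dx=\begin{cases}\pi/4,&m=n,\\0,&m\ne n.\end{cases}$$

Define

$$\mathcal Vu=\sum_{n\notin H}8^{-n}\langle u,s_n/\Delta\rangle\,s_{T(n)},\qquad \gamma=\sum_{n\in H}8^{-n}s_n/\Delta .$$

By Lemma 2.2, both $\gamma$ and the kernel of $\mathcal V$ are rational. Since $|s_n|\le1$ and $\Delta\ge\frac12$, we have $\|\mathcal V\|\le\frac27$ and $\|\gamma\|\le\frac27$. The Neumann series gives

$$u_0:=(I-\mathcal V)^{-1}(1+s_{n_0})=1+\sum_j\lambda_js_{n_j},\qquad \lambda_j>0 .$$

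Thus $\int u_0=1$, and

$$\langle\gamma,u_0\rangle\ne0\quad\text{if and only if the run is finite.} \tag{6.2}$$

Let $N_0u=\mathcal Vu+(1+s_{n_0})\int u$. This operator has a rational kernel, and

$$u-N_0u=(I-\mathcal V)\Big(u-u_0\!\int u\Big),\qquad \int(u-N_0u)=0. \tag{6.3}$$

In particular, the null space of $I-N_0$ is spanned by $u_0$.

For (a), take $Nu=N_0u+\langle\gamma,u\rangle1$. If $u=Nu$, integration and (6.3) give $\langle\gamma,u\rangle=0$, and then $u=N_0u$. So the homogeneous equation has a nonzero solution exactly when $\langle\gamma,u_0\rangle=0$. By the Fredholm alternative and (6.2), equation (1.1) is uniquely solvable exactly when the run is finite.

For (b) and (c), take $N=N_0$. If the run is finite, then $J_-(u_0)=-\langle\gamma,u_0\rangle^2<0$. If it is infinite, then (6.2) and (6.3) give

$$|\langle\gamma,u\rangle|=\big|\langle\gamma,(I-\mathcal V)^{-1}(u-\varphi)\rangle\big|\le\tfrac25\|u-\varphi\|,$$

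so $J_-\ge0$. Finally, $J_+(u)=0$ means that $u$ is a multiple of $u_0$ and is orthogonal to $\gamma$. So $J_+$ is positive for all $u\neq0$ exactly when the run is finite. ///

If $\pi$ is allowed in the question, the same method gives two statements about spectra.

<u>Theorem 6.2.</u> (a) There is a rational kernel $N$, not necessarily symmetric, such that the set of positive integers $k$ for which $\pi4^{-k}$ is an eigenvalue of $N$ on $L^2(0,1)$ is not recursive.

(b) No algorithm decides, for a symmetric rational kernel $K$, whether

$$\int_0^1\!\!\int_0^1K(x,z)u(x)u(z)\,dx\,dz\le\pi\int_0^1u^2dx\qquad\text{for all }u\in L^2 .$$

<u>Proof</u>: In this proof $\gamma$ denotes the sequence equal to $8^{-n}$ on $H$ and to zero elsewhere. We put $U=VD_{1/8}$.

(a) Take a machine whose set of halting inputs is not recursive and which never re-enters state 1. Let $\Lambda$ now be the set of all indices with state 1, so that $T$ takes no value in $\Lambda$. Define an operator $A$ on $\ell^2$ by

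$$(Ay)_n=4^{-n}y_n+8^{-n}\langle\gamma,y\rangle\quad(n\in\Lambda),\qquad (Ay)_n=(Uy)_n\quad(n\notin\Lambda).$$

It is a decaying matrix plus a matrix of rank one. By both parts of Lemma 2.2, the kernel $N=4\sum A_{mn}e_m(x)e_n(z)$ is rational. Moreover $\widehat{Nu}=\pi A\hat u$.

Fix $s\in\Lambda$, with run $s=n_0,n_1,\dots$, and suppose that $Ay=4^{-s}y$. Row $s$ gives $\langle\gamma,y\rangle=0$. The other rows in $\Lambda$ then give $y_n=0$ for $n\in\Lambda\setminus\{s\}$. By triangularity, the remaining rows force $y$ to be a multiple of

$$y^s=\sum_j\Big(\prod_{i<j}4^s8^{-n_i}\Big)\delta_{n_j}.$$

This sequence lies in $\ell^2$ by (3.1). Conversely, $y^s$ is an eigenvector whenever $\langle\gamma,y^s\rangle=0$, and this happens exactly when the run is infinite. So $\pi4^{-s}$ is an eigenvalue of $N$ exactly when the run from $s$ is infinite.

(b) Given a machine and an index $n_0$, put

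$$By=y-Uy-y_{n_0}\delta_{n_0},\qquad y^0=(I-U)^{-1}\delta_{n_0}.$$

We have $\|U\|\le\frac17$ and $|\gamma|\le\frac17$. The sequence $y^0$ is positive on the run from $n_0$ and zero elsewhere, and $y^0_{n_0}=1$. Also

$$By=(I-U)(y-y_{n_0}y^0).$$

If the run is infinite, then $\langle\gamma,y^0\rangle=0$, and so $|\langle\gamma,y\rangle|\le\frac16|By|$ for all $y$. If it is finite, then $By^0=0$ and $\langle\gamma,y^0\rangle>0$. Hence the form $|By|^2-\langle\gamma,y\rangle^2$ is nonnegative exactly when the run is infinite.

The matrix $I-B^TB$ is decaying. By (2.1) and Lemma 2.2,

$$4\big(|B\hat u|^2-\langle\gamma,\hat u\rangle^2\big)=\pi\|u\|^2-\langle Ku,u\rangle,$$

where $K$ is a symmetric rational kernel that can be computed from the machine and $n_0$. ///

## 7. Volterra systems of first and second order.

### 7.1. A linear Volterra system.

Causality of the dynamics does not remove these phenomena. Consider

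$$y(t)=-b(t)+\int_0^tK(t,s)u(s)\,ds,\qquad J=\int_0^1\big(Ru(t)^2+2y(t)u(t)\big)\,dt .$$

This is a special case of the problem in [B, Section 8.1]. Since $K$ is symmetric, its cost equals (1.2). Therefore Theorems 4.2, 5.2 and 5.3 hold for this system with $R=0$. By Theorem 6.2(b), the optimality of $u=0$ is undecidable for it with $R=\pi$ and $b=0$.

### 7.2. A double Volterra system.

For second-order dynamics, every effectively closed set occurs as a set of *global* optimality, even when the second variation is coercive and independent of the parameter. Consider

$$y_1(t)=\int_0^tu(s)^2ds,\qquad y_2(t)=\int_0^t\!\!\int_0^tK_a(s,\sigma)u(s)u(\sigma)\,d\sigma\,ds,$$

$$J=y_1(1)\big(1+y_2(1)\big). \tag{7.1}$$

<u>Corollary 7.1.</u> For every effectively closed $S\subset\mathbb R^d$ there is a polynomial family $K_a$, of degree at most two, with the following properties. For every $a$, the control $u=0$ is a strict local minimizer of (7.1) in $L^2$, with second variation $2\|\delta u\|^2$. It is a global minimizer if and only if $a\in S$.

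<u>Proof</u>: Take $K_a$ from Theorem 4.2(a). Then

$$J=\|u\|^2\big(1+\langle K_au,u\rangle\big),$$

which gives the local statements. If $a\in S$, then $J\ge\|u\|^2$. If $a\notin S$, choose $u$ with $\langle K_au,u\rangle<0$. Then $J(\lambda u)<0$ for large $\lambda$. ///
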